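# Bounded hierarchical quadratic programs in nearly cubic time

Claude

*Autonomous unpublished manuscript*

## Exact optima for nearby right-hand sides, whatever the number of levels and the conditioning

**Abstract**

Strict hierarchies of least-square objectives are a standard way to arbitrate between the tasks of a robot. A hierarchy of equalities costs one matrix decomposition, but no comparable guarantee has been available with inequalities. This paper gives one, provided that the variables are bounded and that the right-hand side may be slightly perturbed. For normalized data with $n$ variables and $M$ rows, bounds included, our solver returns an exact optimum of a hierarchy with the same matrix and a right-hand side within $\varepsilon$ of the given one. It uses $O(M^2n\log^3(M/\varepsilon))$ exact operations on real numbers, square roots and logarithms included. This bound does not depend on the number of levels, on a condition number or on the length of the data. It therefore holds at singular configurations and arbitrarily close to them. The solver is an active search that never deactivates a constraint.

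## 1 Introduction

A redundant robot is often given more tasks than it can achieve. A common answer is to linearize and rank them, each task being realized in the least-square sense without degrading those above it [Siciliano and Slotine, 1991]. Inequality tasks were brought into this scheme by solving one quadratic program (QP) per level [De Lasa et al., 2010, Kanoun et al., 2011].

In [Escande et al., 2014], this cascade was replaced by a single active search for the hierarchical quadratic program (HQP). The observed number of iterations hardly depends on the number of levels. It cannot be predicted, however, and a deadline is enforced by truncating the search. Large iteration counts near singularities later motivated the interior-point solver of [Pfeiffer et al., 2021], which uses a fixed threshold to select the rows handed to the next level.

These works leave a basic question open: can a hierarchy with inequalities be solved, with certainty, for about the price of one decomposition? There are two obstacles. A cascade pays for a new QP at each level. Moreover, each level must hand over its exact optimal set, and near a singularity no fixed accuracy reveals this set.

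We answer the question positively for bounded variables, allowing an error only in the right-hand side. Our contributions are the following:

- We give a solver whose output is exactly optimal for a right-hand side within $\varepsilon$ of the given one, for any real matrix with normalized rows.
- We prove that it makes $O(M\log(M/\varepsilon))$ steps for the whole hierarchy and activates each row at most once.
- We bound its cost by $O(M^2n\log^3(M/\varepsilon))$ operations. For $M=O(n)$, this is within a polylogarithmic factor of one dense decomposition.
- We obtain the same guarantee for linear programs over a bounded box with arbitrary real objectives. To our knowledge, this bound is new even for one objective.

These are worst-case results in exact real arithmetic. The constants are far too large for a controller, and we make no claim about rounding errors or bit complexity.

Sec. 2 states the result and compares it with earlier work. The solver is built and proved correct in Sec. 3, and its cost is established in Sec. 4. Examples are given in Sec. 5.

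## 2 Hierarchies of tasks

### 2.1 Context: the lexicographic problem [Escande et al., 2014]

The unknown is $x\in\mathbb R^n$. The constraints $a_jx\le b_j$, where $a_j$ is a row vector, are partitioned into nonempty sets $I_0,\dots,I_p$. The set $I_0$ consists of the $2n$ bounds $\pm x_i\le1$, which typically represent velocity limits. The total number of rows is $M$. With $A_k,b_k$ the stacked data of $I_k$, the problem HQP$(b)$ is

$$
\operatorname*{lex\,min}_{x,w_1,\dots,w_p}\{\|w_1\|,\dots,\|w_p\|\}
\quad\text{subject to}\quad A_0x\le b_0,\quad A_kx\le b_k+w_k\quad(k=1,\dots,p).
\tag{1}
$$

An equality is written as two inequalities. Dividing a level by a positive constant does not change the optimum, so we assume

$$\|a_j\|_1\le1,\qquad |b_j|\le1 .$$

No assumption is made on ranks or on the feasibility of the levels. We count arithmetic operations, comparisons, square roots and logarithms at unit cost.

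### 2.2 Backward error in the right-hand side

An arbitrarily small change of the matrix can remove the freedom that one level leaves to the next ones (Sec. 5.1). We therefore keep the matrix exact and perturb only $b$. In control terms, this is a small disturbance of the task references and of the limits.

**Theorem 2.1.** *Let $0<\varepsilon<1$ and $L=\log(M/\varepsilon)$. For the normalized data of Sec. 2.1, Alg. 1 returns $x$ and $b'$ such that $\|b'-b\|_\infty\le\varepsilon$ and $x$ is an exact optimum of* HQP$(b')$. *The algorithm is deterministic. It makes $O(ML)$ steps, $O(ML^3)$ rank-one updates of an $n\times n$ matrix, and $O(M^2nL^3)$ operations in total. The implied constants are absolute.*

The bounds $b_0$ are perturbed along with the other rows.

### 2.3 Complexity of a single level

For one convex QP of size $n$, interior-point methods need $O(n^3)$ operations times the bit length of the data [Monteiro and Adler, 1989]. The value of a linear program can now be approximated in matrix-multiplication time, or in $\tilde O(n^3)$ operations by elementary means [Jiang et al., 2026]. We do not match the first of these bounds. An approximate value, however, does not give the optimal set needed by the next level.

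Exact methods whose cost depends only on the matrix go back to [Tardos, 1986] and [Vavasis and Ye, 1996], and were extended to separable QP in [Cui et al., 2026]. The closest to ours is [Dadush et al., 2020], which also chooses a perturbed right-hand side during the computation. For square shapes it needs $\tilde O(n^{\omega+2}\log(n+\bar\chi))$ operations, where $\omega$ is the matrix-multiplication exponent and $\bar\chi$ is a condition number that is unbounded near singularities. Exact dual certificates under a related condition number are computed in [Dadush et al., 2022].

Finally, linear programming was shown to be strongly polynomial by OpenAI in 2026, and the bound was improved to $O(nm^2+m^{50})$ for $m$ constraints in [Li et al., 2026]. That result needs no perturbation and no bounds on the variables, but it treats one linear level and has a very high degree.

### 2.4 Tools from earlier work

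Our steps combine a logarithmic barrier with the exponential method of multipliers [Tseng and Bertsekas, 1993]. Their analysis starts from the usual orthogonality of primal and dual displacements. Rows are selected by local maximization of a volume, as in [Gu and Eisenstat, 1996]. Lazy rank-one updates are due to [Karmarkar, 1984]. We count them with the dyadic argument of Rademacher and Menshov, a form of which appears in [Lee and Vempala, 2021].

## 3 Monotone active search

### 3.1 Algorithm principle

The search increases the multipliers of the rows that conflict. A row is activated when its multiplier is so large that later corrections cannot change its sign. Only a well-conditioned subset of the active rows is held fixed. The other active rows move negligibly, and they stay in the optimality equation, so that this equation remains exact.

Let $C_0$ be a sufficiently large absolute constant, and set

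$$Q=C_0M^2/\varepsilon,\qquad \delta=Q^{-2},\qquad \eta=Q^{-30},\qquad \Lambda=Q^{60}.$$

Thus $\log Q=O(L)$. In the estimates, a factor $O(M)$ is absorbed by $Q$ and an absolute constant by $Q^{1/2}$.

The state consists of a point $x$, multipliers $\lambda_j>0$, an active set $\mathcal S$, its complement $\mathcal F$ of *free* rows, and a subspace $V$. This subspace is the common kernel of some of the active rows. With $c=\sum_{j\in\mathcal S}\lambda_ja_j$, we maintain exactly

$$
\Big(c+\sum_{j\in\mathcal F}\lambda_ja_j\Big)v=0\qquad\text{for all }v\in V.
\tag{2}
$$

A free row has slack $1/\lambda_j$ with respect to a shifted bound:

$$
a_jx+1/\lambda_j=b_j+s_j+d_j .
\tag{3}
$$

This equation defines the *drift* $d_j$, which will remain small. The *shift* $s_j$ is zero for $j\in I_0$. For another row, it equals $Q$ until its level begins. It equals $q_j\lambda_j$ during the first phase of that level (see Alg. 1), and it is constant afterwards. Outside that phase, $q_j=0$.

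Each free row has a weight

$$h_j=(\lambda_j^{-2}+\delta\lambda_j^{-1}+q_j)^{-1}$$

and a stored copy $\bar h_j$. The copy is reset to $h_j$ whenever, since its last reset, $\log\lambda_j$ has moved by at least $1$, or $q_j$ has been set, cleared, or divided by at least $2$. Hence $e^{-2}\le\bar h_j/h_j\le e^2$.

We write $\|v\|_H^2=\sum_{\mathcal F}\bar h_j(a_jv)^2$ and store the inverse $K$ of this form on $V$. It is a symmetric matrix with range $V$, so $c$ vanishes on $V$ if and only if $cK=0$.

### 3.2 Initialization

We start from $x=0$, $V=\mathbb R^n$ and $\mathcal S=\emptyset$. We set $\lambda_j=1/(b_j+Q)$ for $j\notin I_0$ and $\lambda_j=1$ for the bounds. For each coordinate, the multiplier of one of its two bounds is then increased so that (2) holds. The initial drifts are at most $2(M-2)/Q$ in absolute value.

### 3.3 Step length

A step has a factor $\gamma\ge1$ and a second factor $\hat\gamma\in\{1,\gamma\}$. It multiplies the active multipliers by $\gamma$ and divides every $q_j$ by $\gamma$. It moves $x$ by some $\Delta\in V$ and replaces the free multipliers by $\lambda_j^+$, so that (2) holds again and, for $j\in\mathcal F$,

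$$
a_j\Delta=\frac1{\lambda_j}-\frac1{\lambda_j^+}
+\delta\log\frac{\lambda_j^+}{\hat\gamma\lambda_j}
+q_j\Big(\frac{\lambda_j^+}{\gamma}-\lambda_j\Big)+e_j,
\qquad |e_j|\le Q^{-130}.
\tag{4}
$$

Put $\xi_j=\log(\lambda_j^+/\lambda_j)$ and $\theta=\max_{\mathcal F}|\xi_j|$. The state is *quiet* if $q=0$ and $\delta\sum_{\mathcal F}\lambda_j\le1/100$. There are two kinds of steps.

- A *plain step* has $\hat\gamma=\gamma\le2$ and $\theta\le1/2$, with either $\theta\ge1/4$ or $\gamma=2$.
- A *long step* is taken from a quiet state with $cK\ne0$. It has $\hat\gamma=1$ and $1/4\le\theta\le1/2$. Its factor $\gamma$ can be arbitrarily large.

Sec. 4.1 shows that these steps exist and computes them.

### 3.4 Activation

An activation moves $T=\{j\in\mathcal F:\lambda_j\ge\Lambda\}$ into $\mathcal S$. It replaces $V$ by

$$V^+=\{v\in V:a_jv=0\text{ for all }j\in B\},$$

where $B\subset T$ has the following two properties, in the norm in force just before the activation. First,

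$$
\bar h_j(a_jv)^2\le2\eta\|v\|_H^2\qquad(j\in T,\ v\in V^+).
\tag{5}
$$

Second, for each $j\in B$ there is $v_j\in V$ with

$$
\sqrt{\bar h_j}\,a_jv_j=1,\qquad a_iv_j=0\quad(i\in B\setminus\{j\}),\qquad\|v_j\|_H^2\le2/\eta .
\tag{6}
$$

Such a set is computed in Sec. 4.2. An activation preserves (2). By (5), the terms removed from $\|v\|_H^2$ total at most $2M\eta\|v\|_H^2$ on $V^+$, so the form remains positive definite.

**Algorithm 1** Monotone active search

```
 1: initialize as in Sec. 3.2
 2: for k = 1 : p do
 3:     q_j := Q/λ_j for j in I_k;  g := 1
 4:     loop
 5:         if the state is not quiet then take a plain step
 6:         else if cK ≠ 0 then take a long step
 7:         else exit the loop
 8:         g := gγ
 9:         if g ≥ Λ then                  -- end of a phase --
10:             q := 0                     -- the shifts keep their values --
11:             perform an activation;  g := 1
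12:     end loop
13:     compute the multipliers of level k (Lemma 3.4)
14: end for
15: return x and b' (Sec. 3.7)
```

A *phase* is the sequence of steps between two resets of $g$. The first phase of a level is always completed, since the state is not quiet while $q\ne0$.

### 3.5 Algorithm termination

Progress is measured by the *gain* $G=\sum_{\mathcal F}\xi_j$ of a step. We use the function $D(\xi)=e^{-\xi}-1+\xi\ge0$, which is at least $0.028$ for $|\xi|\ge1/4$.

**Lemma 3.1.** *Suppose that, before a step, the free rows satisfy*

$$
1/(2Q)\le\lambda_j\le Q^{121},\qquad 0\le s_j\le2Q.
\tag{7}
$$

*Then:*

*(a) $G\ge0$, and $G\ge1/400$ unless the step has $\gamma=2$ and belongs to the first phase of a level;*

*(b) $\big|\sqrt{\lambda_j^+/\gamma}-\sqrt{\lambda_j}\big|\le Q^2$ for every $j\in\mathcal F$;*

*(c) $\sum_{\mathcal F}\lambda_j(a_j\Delta)^2\le Q^2$.*

*Proof.* Sums are over $\mathcal F$, and $\mu_j=\lambda_j^+/\gamma$. By (7), $\sum(\lambda_j+\lambda_j^+)|e_j|\le Q^{-8}$. Applying (2) to $\Delta$ before and after the step gives

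$$
\sum(\mu_j-\lambda_j)a_j\Delta=0.
\tag{8}
$$

*Plain step.* We insert (4) in (8) and use the identity

$$
(\mu_j-\lambda_j)(1/\lambda_j-1/\lambda_j^+)=D(\xi_j)+D(-\xi_j)/\gamma-(1-1/\gamma)\xi_j .
$$

This yields

$$
(1-1/\gamma)G\ge\sum D(\xi_j)+\Phi-Q^{-8},\qquad
\Phi=\sum\Big[\delta(\mu_j-\lambda_j)\log\frac{\mu_j}{\lambda_j}+q_j(\mu_j-\lambda_j)^2\Big].
$$

If $\theta\ge1/4$, then $G\ge0.05$. Otherwise $\gamma=2$ and $\mu_j\le0.65\lambda_j$, so $\Phi\ge\delta\sum\lambda_j/7$. This exceeds $Q^{-8}$ by (7). Outside a first phase it exceeds $1/700$, because the state is not quiet. This proves (a).

Since $G\le M/2$, we have $\Phi\le M$. Then (b) follows from $(\mu-\lambda)\log(\mu/\lambda)\ge(\sqrt\mu-\sqrt\lambda)^2$.

For (c), split (4) into its barrier, logarithmic, $q_j$ and error terms. Their squares, weighted by $\lambda_j$, sum to at most $2MQ$, $2\delta\Phi$, $2Q\Phi$ and $1$ respectively. Here we used $1/\lambda_j\le2Q$, $\mu_j\ge0.3\lambda_j$ and $q_j\lambda_j\le2Q$.

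*Long step.* Now $a_j\Delta=(1-e^{-\xi_j})/\lambda_j+\delta\xi_j+e_j$. Equation (8) gives

$$
(\gamma-1)\sum\lambda_ja_j\Delta=\sum(\lambda_j^+-\lambda_j)a_j\Delta
\ge\sum(e^{\xi_j}-1)(1-e^{-\xi_j})-Q^{-8}>0.
$$

Therefore

$$
0<\sum\lambda_ja_j\Delta\le G-\sum D(\xi_j)+\delta\sum\lambda_j\xi_j+Q^{-8}.
$$

The state is quiet, so $\delta\sum\lambda_j\xi_j\le1/200$, and $G\ge1/50$. Also $\lambda_j,\mu_j\le Q^2$, which gives (b). Claim (c) follows as before, the logarithmic terms now contributing at most $\delta$. □

Superscripts denote states. For an active row, $\lambda_j^*$ is its multiplier at the time of its activation.

**Lemma 3.2.** *During the first $Q$ steps, (7) and the following properties hold.*

*(a) If row $j$ is free from state $\rho$ to state $r$, and $g$ is the product of the factors $\gamma$ in between, then $\big|\sqrt{\lambda_j^r/g}-\sqrt{\lambda_j^\rho}\big|\le Q^3$.*

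*(b) Every step taken after the activation of row $j$ satisfies $\sqrt{\lambda_j^*}\,|a_j\Delta|\le Q^{-6}$.*

*(c) Free rows have $|d_j|\le2M/Q$. Active rows have $|a_jx-b_j-s_j|\le3M/Q$.*

*(d) Free rows have $|1/\lambda_j-s_j|\le4$. Every shift is at most $Q+8$, and at most $9$ after the first phase of its level.*

*Proof.* We use induction on the steps. For the states already reached, (7) gives

$$
Q^{-3}\le\bar h_j/\lambda_j\le Q^3 .
\tag{9}
$$

Together with (a), it also gives, for a row that is free from $\rho$ to $r$,

$$
\lambda_j^\rho\le\big(\sqrt{\lambda_j^r}+Q^3\big)^2\le Q^8\lambda_j^r .
\tag{10}
$$

Take one more step. Summing Lemma 3.1(b) over the steps proves (a).

Each phase begins with all free multipliers below $\Lambda$, and $g<\Lambda$ before each of its steps. By (a), $\lambda_j\le4\Lambda^2$ before the step. Hence $\lambda_j^+\le Q^{121}$.

For (b), let $Y=\sum_{\mathcal S}\lambda_j^*(a_j\Delta)^2$. Consider a row $j$ activated at state $\rho$. The vector $\Delta$ belongs to the subspace produced by that activation. By (5) and (9),

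$$
\lambda_j^*(a_j\Delta)^2\le2\eta Q^6\sum_i\lambda_i^\rho(a_i\Delta)^2,
$$

where $i$ runs over the rows free just before the activation. Each of these rows is either still free or now active. By (10) and Lemma 3.1(c), the sum is at most $Q^8(Q^2+Y)$. Summing over $j$ gives $Y\le Q^{-15}(Q^2+Y)$. Thus $Y\le Q^{-12}$, which proves (b).

By (4), a step changes $d_j$ by its logarithmic term plus $e_j$, hence by at most $2\delta$. This bounds the drifts. At activation $1/\lambda_j\le Q^{-60}$, and by (b) the row later moves by at most $Q^{-5}$ in total. This proves (c).

Applied to the bounds, (c) gives $\|x\|_\infty\le2$. Hence $|1/\lambda_j-s_j|\le4$ by (3). In particular, a row is never activated before its level begins, and $q_j$ starts in $[Q(Q-4),Q(Q+4)]$.

During the first phase, $z=1/\lambda_j$ satisfies $z(z-4)\le q_j$. So $z\le Q+4$ and $s_j\le Q+8$. At the end of that phase $q_j\le1$, so $z\le5$ and $s_j\le9$. This proves (d) and the rest of (7). □

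**Theorem 3.3.** *Alg. 1 stops after $O(ML)$ steps, whose gains total $O(ML)$.*

*Proof.* Over the first $Q$ steps, the gains telescope row by row. By (7), they total at most $123M\log Q$. By Lemma 3.1(a), there are $O(ML)$ steps of gain at least $1/400$. Each remaining step doubles $g$ in a first phase, which happens $O(L)$ times per level, and $p\le M$. The total is $O(M\log Q)$, which is less than $Q$ when $C_0$ is large enough. □

Lemma 3.2 therefore holds throughout the execution.

### 3.6 Positivity of the multipliers

Let $T_k$ be the set of rows activated during level $k$, and let $V_k$ be the subspace at the start of that level. The next lemma removes the free rows from (2) exactly.

**Lemma 3.4.** *One can compute a vector $\nu^k$, positive on $T_k$ and zero elsewhere, such that $\sum_j\nu^k_ja_j$ vanishes on $V_k$, and such that the final shifts satisfy $|\nu^k_j-s_j|\le50/Q$ for $j\in I_k$.*

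*Proof.* At any moment of level $k$, call *certificate* a vector $\nu$ indexed by the free rows, positive on those of $T_k$ and zero on the others, such that $c+\sum_{\mathcal F}\nu_ja_j$ vanishes on $V$. Its *distance* is $\max_{\mathcal F}|\sqrt{\nu_j}-\sqrt{\lambda_j}|$. We construct certificates backward in time.

At the end of the level, $cK=0$ and the state is quiet. So $\nu=0$ is a certificate of distance at most $Q$.

Go back over consecutive steps with no activation in between and total factor $g$. A certificate $\nu$ of distance $P$ becomes the certificate $\nu/g$. By Lemma 3.2(a), its distance is at most $P/\sqrt g+Q^3$. Just after the last activation of the level, we thus have distance at most $2Q^3$.

Now go back over an activation, starting from a certificate of distance at most $2Q^3$. By (2), the row vector

$$\varphi=\sum_{\mathcal F\setminus T}(\nu_j-\lambda_j)a_j$$

vanishes on $V^+$. Extend $\nu$ by

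$$
\nu_j=\lambda_j\quad(j\in T\setminus B),\qquad
\nu_j=\lambda_j-\sqrt{\bar h_j}\,\varphi v_j\quad(j\in B).
$$

The space $V$ is spanned by $V^+$ and the $v_j$. By (6), $\sum_{\mathcal F}(\nu_j-\lambda_j)a_j$ vanishes on all of them. So the certificate equation holds before the activation.

It remains to check the signs. On $\mathcal F\setminus T$, the distance bound and (7) give $|\nu_j-\lambda_j|\le Q^7\sqrt{\lambda_j}$. Then Cauchy–Schwarz, (9) and (6) give, for $j\in B$,

$$
|\varphi v_j|\le Q^9\|v_j\|_H\le\sqrt2\,Q^{24},\qquad
|\nu_j-\lambda_j|\le Q^{26}\sqrt{\lambda_j}.
$$

Since $\sqrt{\lambda_j}\ge Q^{30}$, the new entries are positive, and the distance is at most $Q^{26}$.

Going back over the preceding phase, whose factor is at least $Q^{60}$, returns the distance to at most $Q^{-4}+Q^3\le2Q^3$. The construction can therefore be repeated. The growth of the multipliers during each phase absorbs the amplification caused by the activation that ends it.

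We reach a certificate $\nu$ of distance at most $Q^{26}$ just before the first activation of the level. At that moment $V=V_k$, and all the rows of $T_k$ are free. Moreover $c$ vanishes on $V_k$, because it is a multiple of its value at the start of the level.

Let $g\ge Q^{60}$ be the factor of the first phase, and set $\nu^k=Q^2\nu/g$. For $j\in I_k$, we have $s_j=q_j\lambda_j\le9$, where $q_j$ is the value at the end of that phase and $|gq_j/Q^2-1|\le4/Q$. So $Q^2\lambda_j/g$ is within $45/Q$ of $s_j$. Its square root is within $Q^{-3}$ of $\sqrt{\nu_j^k}$, which gives the claim. □

### 3.7 Proof of optimality

With the final values of $x$ and $\lambda$, define

$$
b_j'=\begin{cases}
a_jx-\nu_j^k&\text{if }j\in T_k\cap I_k\text{ for some }k,\\
a_jx&\text{if }j\text{ is any other active row},\\
a_jx+1/\lambda_j&\text{if }j\text{ is free}.
\end{cases}
$$

In the last two cases, $s_j\le50/Q$ by Lemma 3.4, or $s_j=0$ for a bound. Lemmas 3.2(c) and 3.4 then give

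$$\|b'-b\|_\infty\le(3M+50)/Q\le\varepsilon .$$

**Theorem 3.5.** *The point $x$ is an optimum of* HQP$(b')$.

*Proof.* Write $w_j(y)=\max(a_jy-b_j',0)$. For $j\in I_k$ with $k\ge1$, we have $w_j(x)=\nu_j^k$, and $x$ satisfies the perturbed bounds.

Let $y$ satisfy the perturbed bounds. We prove the following by induction on $k$. If $y$ has the same cost as $x$ at the levels before $k$, then its cost at level $k$ is at least that of $x$. In case of equality, $w_j(y)=w_j(x)$ on $I_k$ and $a_jy=a_jx$ on $T_k$.

By the induction hypothesis, $y-x$ is annihilated by the rows of $T_1,\dots,T_{k-1}$. It thus lies in $V_k$, and Lemma 3.4 gives

$$\sum_{j\in T_k}\nu_j^k\,a_j(y-x)=0.$$

A row of $T_k\setminus I_k$ is a bound or belongs to an earlier level. It is saturated by $x$ and satisfied by $y$, so $a_j(y-x)\le0$. A row of $T_k\cap I_k$ satisfies $a_j(y-x)\le w_j(y)-w_j(x)$. It follows that $\sum_{I_k}w_j(x)\big(w_j(y)-w_j(x)\big)\ge0$, and hence

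$$
\sum_{I_k}w_j(y)^2-\sum_{I_k}w_j(x)^2\ge\sum_{I_k}\big(w_j(y)-w_j(x)\big)^2 .
$$

If the two costs are equal, then $w_j(y)=w_j(x)$ on $I_k$. Every $a_j(y-x)$ with $j\in T_k$ is then nonpositive. Since $\nu_j^k>0$, all of them vanish. □

## 4 Implementation considerations

### 4.1 Cost of a step

Only (7) and (9) are needed here. Let $A$ stack the free rows and let $\bar H=\operatorname{diag}(\bar h_j)$. We equip $\mathbb R^{\mathcal F}$ with the inner product of matrix $\bar H$. Then $\Pi=AKA^T\bar H$ is the orthogonal projector onto $AV$.

Let $\ell_j(z)$ be the right side of (4) at $\lambda_j^+=z$, without $e_j$. Outside $[\lambda_j/2,2\lambda_j]$, we extend it by its tangents. Write $\lambda^+=\lambda+\bar Hu$ and $f(u)=\ell(\lambda+\bar Hu)$. For a fixed $\gamma$, the equations of the step with $e=0$ become

$$
\Pi u=u^0:=-(\gamma-1)AKc^T,\qquad (I-\Pi)f(u)=0,\qquad\Delta=KA^T\bar Hf(u).
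$$

The map $f$ acts coordinate by coordinate, with slopes in $[1/30,30]$. The first two equations therefore describe the minimum of a smooth, strongly convex function on an affine space. The iteration

$$u\leftarrow u-(I-\Pi)f(u)/30,$$

started from $u^0$, converges to it at an absolute linear rate. Every iterate satisfies (2) exactly, and $e=-(I-\Pi)f(u)$.

For a plain step, $\gamma$ ranges over $[1,2]$. By (2), $\|AKc^T\|=\|\Pi\bar H^{-1}\lambda\|\le Q^{O(1)}$.

For a long step, we use the parameter $\|u^0\|\in[0,Q^3]$ in place of $\gamma$. This is possible because $cK\ne0$. At the upper end of this range $\theta>1/2$, since $\theta\le1/2$ would imply

$$\|u^0\|^2\le\|u\|^2\le\sum\lambda_j^2/\bar h_j\le Q^5.$$

Here we put $\theta=\infty$ if some $\lambda_j^+\le0$.

In both cases, the initial residual is at most $Q^{O(1)}$, so $O(L)$ iterations reach any prescribed accuracy $Q^{-O(1)}$. By strong convexity, the exact solution is $Q^{O(1)}$-Lipschitz in the parameter. At $\gamma=1$ it is $u=0$.

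For a plain step, we accept $\gamma=2$ if it gives $\theta\le1/2$. In all other cases we bisect, keeping $\theta<1/4$ at one end and $\theta>1/2$ at the other. The two computed solutions then differ by at least $\lambda_j/10\ge1/(20Q)$ in some coordinate. A value $\theta\in[1/4,1/2]$ is thus found within $O(L)$ trials.

An iteration costs $O(Mn)$, so a step costs $O(MnL^2)$.

### 4.2 Cost of an activation

Form the matrix $\Gamma_{ij}=\sqrt{\bar h_i\bar h_j}\,a_iKa_j^T$ for $i,j\in T$. It satisfies $0\preceq\Gamma\preceq I$ and has rank at most $n$. Define

$$\operatorname{vol}(B)=\det(\Gamma_{BB})/\eta^{|B|}.$$

Starting from $B=\emptyset$, add or remove one index as long as this more than doubles the volume. The volume starts at $1$ and never exceeds $\eta^{-n}$, so there are $O(nL)$ moves.

Adding $j$ multiplies the volume by

$$
\eta^{-1}\big(\Gamma_{jj}-\Gamma_{jB}\Gamma_{BB}^{-1}\Gamma_{Bj}\big)
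=\eta^{-1}\max\{\bar h_j(a_jv)^2:\ v\in V^+,\ \|v\|_H\le1\}.
$$

Removing $j$ multiplies it by $\eta(\Gamma_{BB}^{-1})_{jj}=\eta\|v_j\|_H^2$, where $v_j$ is the least-norm solution of the equations in (6). When no move is left, (5) and (6) hold.

These ratios are read on the diagonal of the tableau obtained by pivoting $\Gamma$ on $B$, and a move updates this tableau in $O(|T|^2)$ operations. The new matrix $K$ is obtained by $|T|$ rank-one updates. Since the sets $T$ are disjoint, all the activations together cost $O(M^2nL)$.

### 4.3 Number of updates

Each reset of a weight $\bar h_j$ is a rank-one update of $K$. Resets due to $q_j$ occur $O(L)$ times per row. Those due to $\lambda_j$ need more care, because a single step may change all the multipliers.

For an interval $J$ of steps, let $X_j(J)$ be the sum of the $\xi_j$ over the steps of $J$ at which $j$ is free. Let $G(J)$ be the total gain, and let $m(J)$ be the number of rows of the levels that begin in $J$.

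**Lemma 4.1.** *For every interval $J$,*

$$\sum_j\min\{X_j(J)^2,1\}=O\big(1+G(J)+m(J)\big).$$

The point is that a *squared* displacement is bounded by a quantity that adds up over time, even across levels and activations. The proof is given in App. A.

**Theorem 4.2.** *Alg. 1 makes $O(ML^3)$ rank-one updates of $K$.*

*Proof.* Let the number of steps be at most $2^t$, with $t=O(L)$. A reset due to $\lambda_j$ closes an interval $J$ with $|X_j(J)|\ge1$. For a given row, these intervals are disjoint.

Split $J$ into at most $2t$ dyadic intervals $J'$. By Cauchy–Schwarz,

$$1\le2t\sum_{J'}\min\{X_j(J')^2,1\}.$$

Sum this inequality over all the resets. Each pair $(j,J')$ occurs at most once. At each of the $t+1$ dyadic scales, the intervals partition the steps, so Lemma 4.1 and Theorem 3.3 bound their contribution by $O(ML)$. The total is $O(MLt^2)$. □

### 4.4 Total cost

The backward pass of Lemma 3.4 costs $O(M)$ per phase and $O(Mn)$ per nonempty activation, once the vectors $v_j$ are stored. All the costs are gathered in Table 1. With Sec. 3.7, this completes the proof of Theorem 2.1.

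| operation | total cost |
|---|---|
| initial matrix $K$ | $O(Mn^2)$ |
| steps | $O(M^2nL^3)$ |
| activations | $O(M^2nL)$ |
| rank-one updates | $O(Mn^2L^3)$ |
| multipliers $\nu^k$ | $O(M^2(n+L))$ |

Table 1: *Cost of Alg. 1. The number of levels does not appear.*

### 4.5 Continuity of the optimum

The conditioning matters only if one asks for the distance to the unperturbed optimum. Call $v\ne0$ a *circuit* if the support of $(a_jv)_j$ is minimal. Let $\kappa$ be the largest ratio $|a_iv|/|a_jv|$ over the circuits $v$ and the rows $i,j$ with $a_jv\ne0$. The following is the classical proximity argument [Cook et al., 1986, Hochbaum and Shanthikumar, 1990], applied to the lexicographic order.

**Theorem 4.3.** *If $\|b'-b\|_\infty\le\varepsilon$, every optimum $x'$ of* HQP$(b')$ *is within $2n\kappa\varepsilon$, in the maximum norm, of an optimum of* HQP$(b)$.

*Proof.* Choose an optimum $x$ of HQP$(b)$ that minimizes $\sum_j|a_j(x'-x)|$. Write $x'-x$ as a sum of at most $n$ circuits $v$ such that each nonzero $a_jv$ has the sign of $a_j(x'-x)$.

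Suppose that one of them has $|a_jv|\ge2\varepsilon$ on its whole support. Replace $x$ by $x+v/2$ and $x'$ by $x'-v/2$. For each row, the two new residuals lie between $a_jx-b_j$ and $a_jx'-b_j'$, and have the same sum.

The bounds thus remain satisfied. By convexity, the sum of the squared costs of the two problems does not increase at any level. Since $x$ and $x'$ are lexicographic optima, both new points are optimal. This contradicts the choice of $x$.

Each circuit therefore has a row with $0<|a_jv|<2\varepsilon$. As the bounds are among the rows, $\|v\|_\infty\le2\kappa\varepsilon$. □

Given an upper bound on $\kappa$, a point within $\varepsilon$ of the unperturbed optimal set is thus obtained in $O(M^2n\log^3(M\kappa/\varepsilon))$ operations, again for any number of levels.

## 5 Examples of use

### 5.1 Close to a singularity

Take $n=2$, $0\le\sigma\le1/2$ and $\varepsilon\le1/10$. The first level is

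$$x_1/2\le-1/2,\qquad -x_1/2+\sigma x_2\le-1/2,$$

and the second level is $x_2\ge1$.

If $\sigma=0$, the first level leaves $x_2$ free, and the optimum has $x_2\ge1-\varepsilon$ for every admissible $b'$. If $\sigma>0$, the first level drives $x_2$ to its lower bound, again for every admissible $b'$. The cost of the first level differs by only $O(\sigma)$ between these two choices. No tolerance on this cost that is fixed in advance can separate them.

For very small $\sigma>0$, Alg. 1 activates both rows but places only one of them in $B$. The term $\sigma x_2$ survives in $c$. A single long step then magnifies it enough to move $x_2$ appreciably, however small $\sigma$ is.

### 5.2 Linear objectives

**Corollary 5.1.** *Let $P=\{x\in[-1,1]^n:Ax\le b\}$ be nonempty, with $m\ge1$ normalized rows. Let $c_1,\dots,c_t$ be arbitrary nonzero real objectives, and $M=m+t+2n$. In $O(M^2n\log^3(M/\varepsilon))$ operations, one can find an exact lexicographic minimizer of $(c_1x,\dots,c_tx)$ over a polytope with the same rows as $P$, whose right-hand sides and bounds are moved by at most $\varepsilon$.*

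*Proof.* Put $Ax\le b$ at level 1, and the single row $c_ix/(4\|c_i\|_1)\le-1$ at level $i+1$. Apply Theorem 2.1 with accuracy $\varepsilon'=\varepsilon/(3\sqrt m)$.

The objective rows are violated everywhere in the perturbed box, so minimizing their violations minimizes the $c_ix$. For $y\in P$, the point $(1-\varepsilon')y$ shows that the optimal slack satisfies $\|w_1\|\le2\varepsilon'\sqrt m$. The optimal set of level 1 is the polytope $Ax\le b'+w_1$ within the perturbed box, and $\varepsilon'+2\varepsilon'\sqrt m\le\varepsilon$. □

## 6 Conclusion

For bounded variables, and up to an arbitrarily small change of the right-hand side, a strict hierarchy of inequalities can be solved exactly in nearly cubic time. Neither the number of levels nor the proximity of a singularity enters the bound. One potential pays for the steps of all the levels, and the multipliers grow fast enough between activations that no constraint ever has to be released.

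The exponents of $Q$ were chosen to keep the proofs short. Finding practical thresholds, analyzing rounding errors and exploiting warm starts remain open, as does reaching matrix-multiplication time.

## A Proof of Lemma 4.1

Let $J$ begin at step $\tau$, where step $r$ leads from state $r$ to state $r+1$. We first assume that $J$ either contains no long step or begins with one.

For all rows, active or free, put

$$\pi_r=1/(\gamma_\tau\cdots\gamma_{r-1}),\qquad\mu_j^r=\pi_r\lambda_j^r .$$

The subspaces are nested, so (2) at states $\tau$ and $r+1$ applies to $\Delta_r$. Hence

$$
\sum_{r\in J}\sum_j(\mu_j^{r+1}-\lambda_j^\tau)\,a_j\Delta_r=0.
\tag{11}
$$

For the free rows we insert (4). We then bound each kind of term from below. The superscript "end" denotes the last state reached by the sum under consideration.

*Active rows and errors.* A row already active at step $\tau$ contributes zero. For a row activated later, $\mu_j$ is constant from its activation on. By Lemma 3.2(a), it then differs from $\lambda_j^\tau$ by at most $3Q^3\sqrt{\lambda_j^*}$. By Lemma 3.2(b), each such term is at most $3Q^{-3}$ in absolute value. These terms and those in $e_j$ total at least $-1$.

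*Barrier terms.* For row $j$,

$$
\sum_r(\mu_j^{r+1}-\lambda_j^\tau)\Big(\frac1{\lambda_j^r}-\frac1{\lambda_j^{r+1}}\Big)
=\sum_r\pi_{r+1}(e^{\xi_j^r}-1)+D(X_j)-X_j .
$$

We have $e^\xi-1\ge\xi$, and every gain is nonnegative. Summed over $j$, these terms are therefore at least $\sum_jD(X_j)-G(J)$.

*Logarithmic terms.* Since $\hat\gamma_r\le\gamma_r$,

$$
\mu_j^{r+1}\log\frac{\lambda_j^{r+1}}{\hat\gamma_r\lambda_j^r}
\ge\mu_j^{r+1}\log\frac{\mu_j^{r+1}}{\mu_j^r}\ge\mu_j^{r+1}-\mu_j^r .
$$

If $J$ has no long step, row $j$ thus contributes at least

$$\delta\big(\mu_j^{\rm end}-\lambda_j^\tau-\lambda_j^\tau\log(\mu_j^{\rm end}/\lambda_j^\tau)\big)\ge0.$$

If $J$ begins with a long step, we use $\hat\gamma_r\ge1$ instead. The contribution is at least

$$-\delta\lambda_j^\tau(1+X_j)\ge-\delta\lambda_j^\tau\big(2+D(X_j)\big).$$

State $\tau$ is then quiet. In both cases, these terms total at least $-1/50-\sum_jD(X_j)/100$.

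*Terms in $q_j$.* During the first phase of the level of row $j$, the ratio $\tilde q=q_j^r/\pi_r$ is constant, and $s_j^r=\tilde q\mu_j^r$. Let $\rho$ be the first step of $J$ in that phase. The row contributes

$$
\tilde q\sum_r(\mu_j^{r+1}-\lambda_j^\tau)(\mu_j^{r+1}-\mu_j^r)
\ge\frac{\tilde q}2\Big[(\mu_j^{\rm end}-\lambda_j^\tau)^2-(\mu_j^\rho-\lambda_j^\tau)^2\Big].
$$

This is nonnegative if $\rho=\tau$. Otherwise the level begins at $\rho$, so $s_j^\rho=Q$ and $\lambda_j^\tau,\lambda_j^\rho\le2/Q$. By Lemma 3.2(d), the right side is then at least

$$-\tfrac12s_j^\rho\mu_j^\rho-\lambda_j^\tau(s_j^{\rm end}-s_j^\rho)\ge-2.$$

These terms total at least $-2m(J)$.

Adding the four estimates in (11) gives

$$0.99\sum_jD(X_j)\le G(J)+2m(J)+2.$$

Since $\min\{X^2,1\}\le3D(X)$, the lemma holds for these intervals.

A general interval is split at its first long step into at most two such intervals. We conclude with

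$$\min\{(X+X')^2,1\}\le2\min\{X^2,1\}+2\min\{X'^2,1\}.\qquad\square$$

## References

[Cook et al., 1986] Cook, W., Gerards, A., Schrijver, A., and Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264.

[Cui et al., 2026] Cui, B., Li, H., and Miao, X. (2026). Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

[Dadush et al., 2020] Dadush, D., Natura, B., and Végh, L. (2020). Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In *FOCS'20*. arXiv:2009.04942.

[Dadush et al., 2022] Dadush, D., Végh, L., and Zambelli, G. (2022). On finding exact solutions of linear programs in the oracle model. In *SODA'22*. Full version: arXiv:2606.11820.

[De Lasa et al., 2010] De Lasa, M., Mordatch, I., and Hertzmann, A. (2010). Feature-based locomotion controllers. In *ACM SIGGRAPH'10*.

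[Escande et al., 2014] Escande, A., Mansard, N., and Wieber, P.-B. (2014). Hierarchical quadratic programming: fast online humanoid-robot motion generation. *Int. Journal of Robotics Research*, 33(7):1006–1028.

[Gu and Eisenstat, 1996] Gu, M. and Eisenstat, S. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4):848–869.

[Hochbaum and Shanthikumar, 1990] Hochbaum, D. and Shanthikumar, J. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862.

[Jiang et al., 2026] Jiang, S., Kyng, R., and Zöcklein, G. (2026). Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[Kanoun et al., 2011] Kanoun, O., Lamiraux, F., and Wieber, P.-B. (2011). Kinematic control of redundant manipulators: generalizing the task priority framework to inequality tasks. *IEEE Trans. on Robotics*, 27(4):785–792.

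[Karmarkar, 1984] Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica*, 4(4):373–395.

[Lee and Vempala, 2021] Lee, Y. T. and Vempala, S. (2021). Tutorial on the robust interior point method. arXiv:2108.04734.

[Li et al., 2026] Li, Y., Tang, J., and Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[Monteiro and Adler, 1989] Monteiro, R. and Adler, I. (1989). Interior path following primal-dual algorithms. Part II: convex quadratic programming. *Mathematical Programming*, 44:43–66.

[Pfeiffer et al., 2021] Pfeiffer, K., Escande, A., and Righetti, L. (2021). NIPM-HLSP: an efficient interior-point method for hierarchical least-squares programs. arXiv:2106.13602.

[Siciliano and Slotine, 1991] Siciliano, B. and Slotine, J.-J. (1991). A general framework for managing multiple tasks in highly redundant robotic systems. In *ICAR'91*.

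[Tardos, 1986] Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256.

[Tseng and Bertsekas, 1993] Tseng, P. and Bertsekas, D. (1993). On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60:1–19.

[Vavasis and Ye, 1996] Vavasis, S. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120.
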